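# On the Error Floor of Momentum-Aligned Update Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magma masks parameter blocks at random and damps the remaining updates according to momentum–gradient alignment. Its stationarity guarantee (Joo et al., 2026) contains an error term of undetermined size that does not decay with the stepsize. We determine this error floor up to absolute constants, for every choice of hyperparameters. With momentum $\beta$, score-averaging weight $\lambda$, temperature $\tau$ and noise variance $\sigma^2$, the worst-case floor is of order
$$\frac{\gamma\min\{\gamma,\sqrt{1-\beta}\}}{\lambda+e^{-1/\tau}}\,\sigma^2,\qquad \gamma=\beta\lambda\tanh\frac1{2\tau}.$$
At the default $\lambda$ and $\tau$, the guaranteed floor drops from about $4.4\sigma^2$ to $6.4\times10^{-4}\sigma^2$. We also prove a guarantee for Magma on top of RMSProp. In that setting, unlike for SGD, raising the momentum does not remove the floor.

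## 1 Introduction

Several recent optimizers scale an update by how well the stochastic gradient agrees with the momentum. Magma (Joo et al., 2026) combines this idea with random block masking and performs well in language-model pre-training. However, the scale depends on the gradient that it multiplies, so the update is biased.

> **Algorithm 1 (Magma on SGD).** Fix $\beta\in(0,1)$, $\lambda,p\in(0,1]$ and $\tau,\eta>0$. At step $t$, draw a stochastic gradient $g_t$ and independent masks $m_t^{(b)}\sim\mathrm{Bernoulli}(p)$. For each block $b$, set
> $$\begin{aligned}\mu_t^{(b)}&=\beta\mu_{t-1}^{(b)}+(1-\beta)g_t^{(b)}, & \tilde s_t^{(b)}&=\operatorname{sigmoid}\big(\operatorname{cossim}(\mu_t^{(b)},g_t^{(b)})/\tau\big),\\ s_t^{(b)}&=(1-\lambda)s_{t-1}^{(b)}+\lambda\tilde s_t^{(b)}, & \theta_{t+1}^{(b)}&=\theta_t^{(b)}-\eta\,s_t^{(b)}\,\tfrac{m_t^{(b)}}{p}\,g_t^{(b)}.\end{aligned}$$
> The defaults are $\lambda=0.1$, $\tau=2$ and $p=1/2$.

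The main theorem of Joo et al. (Theorem 6 in the arXiv version) bounds the average squared gradient norm of Algorithm 1 by three terms. Two resemble those of SGD. The third persists for arbitrarily small stepsizes and long runs. The theorem does not say whether this floor is real or how the hyperparameters control it.

We answer both questions. Two quantities set the floor: how fast the bias can raise the loss, and how slowly the damped iteration can lower it again. In the worst case they are of order $\gamma\min\{\gamma,\sqrt{1-\beta}\}\sigma^2$ and $(\lambda+e^{-1/\tau})\|\nabla l\|^2$. Equating them gives the formula in the abstract.

Our contributions are the following.

- ***(i) Upper bounds.*** We prove a finite-time guarantee with this floor (Theorem 6). We also find the exact best constant among floors that are uniform in the initial momentum (Proposition 4).
- ***(ii) Lower bounds.*** We construct matching instances for all hyperparameters. A positive floor occurs even on a quadratic with i.i.d. noise (Theorem 8).
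- ***(iii) Adaptive updates.*** We bound the floor of RMSProp+Magma and show that the bound has the right order when both decay rates tend to one (Theorem 9).

## 2 Alignment Damping as a Bias

**Notation.** The parameter $\theta\in\mathbb R^d$ has $B$ blocks, and the loss satisfies $l\ge l_*$. Write $h_t=\nabla l(\theta_t)$ and $\xi_t=g_t-h_t$. Let $\mathcal F_t$ be the history before $g_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We set $\operatorname{cossim}=0$ if an argument vanishes. Define
$$\epsilon=1-\beta,\quad \kappa=\tanh\tfrac1{2\tau},\quad s_\pm=\tfrac{1\pm\kappa}2,\quad \delta=\lambda\kappa,\quad\gamma=\beta\delta,\quad a=(1-\lambda)s_-+\tfrac\lambda2=s_-+\tfrac\delta2 .$$
Then $\delta\le\lambda\le2a\le1$ and $s_-\le a\le s_-+\lambda/2$. Hence $a$ is of order $\lambda+e^{-1/\tau}$.

We take $s_{-1}^{(b)}\in[s_-,s_+]$, so all scores lie in this interval. Unless stated otherwise, $\mu_{-1}=0$. All proofs are in Appendix A.

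**Assumption 1.** *(a) For all $\theta,u\in\mathbb R^d$,*
$$l(\theta+u)\le l(\theta)+u^\top\nabla l(\theta)+\tfrac12\textstyle\sum_bL^{(b)}\|u^{(b)}\|^2.$$
*(b) The gradient is $L$-Lipschitz, where $L=\max_bL^{(b)}$.*

**Assumption 2.** *For all $t$ and $b$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t^{(b)}\|^2\le\sigma_b^2$.*

Let $\nu_b\le\sigma_b$ be such that $\mathbb E_t(u^\top\xi_t^{(b)})^2\le\nu_b^2$ for all unit vectors $u$. Put $\sigma^2=\sum_b\sigma_b^2$ and $\nu^2=\sum_b\nu_b^2$. For isotropic noise, $\nu_b^2$ is $\sigma_b^2$ divided by the block dimension.

For a block-wise quantity $x$, write $\langle x\rangle=\frac1T\sum_{t<T}\sum_b\mathbb E\,x_t^{(b)}$. We want to bound
$$G_T=\langle\|h\|^2\rangle=\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta_t)\|^2 .$$
The *floor* of an instance is $\limsup_{\eta\to0}\limsup_{T\to\infty}G_T$. We abbreviate
$$D=\frac{l(\theta_0)-l_*}{\eta T},\qquad \omega=\frac{\eta L}p,\qquad V=G_T+\sigma^2,\qquad R=D+\omega V .$$

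**Background: the existing guarantee.** Joo et al. define the effective smoothness
$$\tilde L_t^{(b)}=\frac{L^{(b)}}p\,\frac{\mathbb E_t\|s_t^{(b)}g_t^{(b)}\|^2}{\mathbb E_t\|g_t^{(b)}\|^2}\le\frac Lp$$
(with $0/0=0$) and the noise level $\bar\sigma^2_{\tilde L}=\langle\tilde L\sigma_b^2\rangle$. For $\eta\tilde L_t^{(b)}\le\bar\alpha$, they state that
$$G_T\le\big(2D+2\sigma^2_{\bar C}+\eta\bar\sigma^2_{\tilde L}\big)/\bar\alpha. \tag{1}$$
Here $\bar\alpha\in[s_-^2,s_+^2]$ and $\sigma_{\bar C}^2\le s_+\sigma^2/2$ depend on the trajectory. The floor guaranteed by these ranges is $s_+\sigma^2/s_-^2$, which is about $4.4\sigma^2$ at $\tau=2$ and grows like $e^{2/\tau}$ as $\tau\to0$.

We do not rely on (1), because two points in its derivation need repair.

First, smoothness is assumed there one block at a time, while the proof uses the joint inequality of Assumption 1(a). The weaker assumption does not suffice. Take $l=\frac12(\sum_b\theta^{(b)})^2$ with scalar blocks, no noise and $p=1$. Each block is $1$-smooth, so $\eta=s_-^2$ is admissible, yet the iteration diverges when $B>2/s_-^3$.

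Second, the proof bounds the score through the angle to the true gradient, whereas the algorithm uses the momentum. The resulting $\sigma_{\bar C}^2$ tends to zero with a free threshold in that proof. Theorem 8 shows that no valid bound can have this property.

**Descent lemma.** Set $h_t=g_t=\xi_t=0$ for $t<0$, and let
$$W=\langle\|h_t-h_{t-1}\|^2\rangle,\qquad K=\langle\tilde s\|h\|^2\rangle .$$

**Lemma 3.** *Under Assumptions 1(a) and 2, for any $\mu_{-1}$,*
$$\langle s\,g^\top h\rangle\le D+\tfrac\eta2\langle\tilde L(\|h\|^2+\sigma_b^2)\rangle\le R .$$
*If Assumption 1(b) also holds, then $\sqrt{WV}\le R$ and $K\le\langle s\|h\|^2\rangle+2R/\lambda$.*

Only the fraction $\lambda$ of $s_t$ depends on the current noise. This alone improves (1).

**Proposition 4.** *Let Assumptions 1(a) and 2 hold, and let $\mu_{-1}$ be arbitrary.*

*(i) If $\eta\tilde L_t^{(b)}\le s_-$ almost surely for all $t$ and $b$, then*
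$$G_T\le\frac{4D}{s_-}+\frac{\delta^2\nu^2}{s_-^2}+\frac{2\eta\bar\sigma_{\tilde L}^2}{s_-}.$$

*(ii) Under Assumption 1(b),*
$$G_T\le\lambda^2\sinh^2\!\big(\tfrac1{2\tau}\big)\,\nu^2+\frac{6R}{\lambda s_-}.$$
*In particular, the floor is at most $\lambda^2\sinh^2(\frac1{2\tau})\nu^2$.*

*(iii) For every $0<H<\lambda\nu\sinh\frac1{2\tau}$, there is a scalar convex instance with i.i.d. noise of variance $\nu^2$ such that $\liminf_{\eta\to0}\inf_T\sup_{\mu_{-1}}G_T\ge H^2$.*

Part (i) needs only the hypotheses used in the proof of (1). Each of its terms is at most what the stated ranges guarantee in (1), and it allows larger stepsizes than those ranges do. Part (ii) gives the floor $6.4\times10^{-4}\nu^2$ at the defaults. By part (iii), any further gain must use the initialization and dynamics of the momentum.

## 3 The Error Floor of Magma

**Momentum estimates.** Momentum restricts the scores in two ways. It tracks the true gradient, which limits the bias. Also, its norm can grow only at steps of positive alignment, so the scores cannot remain near zero while the gradient is large.

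**Lemma 5.** *Under Assumptions 1 and 2:*

1. $\sqrt V\,\langle\|\mu-h\|^2\rangle^{1/2}\le\sigma\sqrt{\epsilon V}+D+\dfrac{3\omega V}{2\epsilon}$.
2. $\langle\|h_t\|\|\mu_{t-i}\|\rangle\le\sqrt{2KV}+R/\epsilon$ *for* $i\in\{0,1\}$.
3. $G_T\le\sqrt{2KV}+3R/\epsilon$.

**Main result.** Define
$$\Phi=\frac{\gamma\min\{\gamma,\sqrt\epsilon\}}{a}.$$

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\eta\le p\lambda^2\epsilon/(80L)$. For every $T\ge1$,*
$$G_T\le72\,\Phi\sigma^2+\frac{80}{\lambda^2\epsilon}\left(\frac{l(\theta_0)-l_*}{\eta T}+\frac{\eta L\sigma^2}{p}\right). \tag{2}$$
*Moreover,*
$$G_T\le\frac{2\delta\sqrt\epsilon}{a}\,\sigma^2+\frac{12D}\lambda+\frac{14\,\omega\sigma^2}{\lambda\epsilon}. \tag{3}$$

Unlike (1), both bounds stay finite as $\tau\to0$.

**A matching lower bound.** We first find a centered noise law that keeps the momentum negative most of the time. Positive gradients are then damped more than negative ones. The iterate therefore drifts to the right, even uphill.

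**Lemma 7.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, for each $\beta$, some centered, finitely supported law $P_\beta$ of variance at most $C_0$ has the following property.*

*Let $d=1$, and let $N$ be large enough in terms of $\beta$ and $M$. Suppose $|\mu_{t-N-1}|\le M$. Suppose also that, given $\mathcal F_{t-N}$, the noises $\xi_{t-N},\dots,\xi_t$ are i.i.d. with law $P_\beta$, and*
$$-c_0\beta\le h_i\le h_\uparrow:=\tfrac{c_0}2\min\{\gamma,\sqrt\epsilon\}\qquad(t-N\le i\le t).$$
*Then $\mathbb E[-s_tg_t\mid\mathcal F_{t-N}]\ge c_0\gamma/2$.*

We use this noise on the long, gentle ascents of a periodic loss. On the descents, a second noise law holds the mean score at order $a$.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for all $\beta,\lambda,\tau,p$, all block sizes, and all $L^{(b)},\sigma_b>0$.*

*(i) Some instance satisfying Assumptions 1 and 2, whose noise law depends only on the current parameter, has*
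$$\liminf_{\eta\to0}\liminf_{T\to\infty}G_T\ge c\,\Phi\sigma^2 .$$

*(ii) On $l=\frac12\sum_bL^{(b)}\|\theta^{(b)}\|^2$ with $\theta_0=0$, some i.i.d. additive noise satisfying Assumption 2 makes this limit at least $c\min\{\gamma^2,\epsilon\}\sigma^2$.*

Thus **the worst-case floor lies between $c\,\Phi\sigma^2$ and $72\,\Phi\sigma^2$**. When $\tau\ge1$ and $\gamma^2\le\epsilon$, the quadratic already attains this order. That case includes the defaults for every $\beta\le0.999$.

## 4 Magma on RMSProp

The best Llama results of Joo et al. use RMSProp as the base optimizer, which their theorem does not cover. In RMSProp+Magma, the scores are computed as in Algorithm 1. In the parameter update, $g_t$ is replaced coordinate-wise by
$$u_t=g_t/\sqrt{v_t},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad v_{-1}>0 .$$
Suppose $\mathbb E_t\xi_{t,i}^2\le\varsigma_i^2$ for each coordinate $i$, and put $\Sigma=\sum_i\varsigma_i$.

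**Theorem 9.** *(i) Under Assumptions 1 and 2, with $\tau\ge1$ and $\beta_2\in[\frac12,1)$, RMSProp+Magma satisfies*
$$\limsup_{\eta\to0}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|h_t\|_1\le72\big(\delta+(1-\beta_2)^{1/4}\big)\Sigma .$$

*(ii) For all $\lambda,\tau$, there are $\beta_*<1$ and a smooth convex instance on one two-dimensional block, with bounded symmetric i.i.d. noise, such that the following holds for all $\beta,\beta_2\in(\beta_*,1)$. With probability tending to one as $\eta\to0$,*
$$\|h_t\|_1=\tfrac{3}{400}\,\delta\Sigma\ \text{ for all }t,\qquad l(\theta_t)\to\infty .$$

For $\tau\ge1$, the worst-case $\ell_1$ floor is therefore of order $\delta\Sigma$ as $\beta,\beta_2\to1$. For SGD, in contrast, $\Phi\to0$ as $\beta\to1$. The difference arises because the score measures the alignment of $g_t$ while the step follows $u_t$. These two vectors can lie on opposite sides of the hyperplane orthogonal to $h_t$.

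## 5 Discussion

**Removing the floor.** For SGD, our bounds give three ways to obtain convergence without enlarging the batch.

1. Keep $\lambda$ and $\tau$ fixed, and take $1-\beta=T^{-1/2}$ and $\eta\propto T^{-3/4}$. Then (3) gives $G_T=O(T^{-1/4})$.
2. Take $\tau\ge1$, $\delta=O(T^{-1/4})$ and $\eta\propto T^{-1/2}$. Then Proposition 4(i) gives $G_T=O(T^{-1/2})$, the optimal order for this problem class (Arjevani et al., 2023).
3. Scale the update by $s_{t-1}$ instead of $s_t$. The last term of (4) below then vanishes, so Proposition 4(i) holds without its middle term. Delaying a stepsize to decorrelate it from the noise is a known device (Li and Orabona, 2019).

**Scope.** Our tightness claims concern the floor. We do not claim that the transient terms in (2) or the rate $T^{-1/4}$ are optimal. The constant $c$ in Theorem 8 is very small and has not been optimized. Theorem 9(i) is asymptotic in $\eta$ and $T$.

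## 6 Literature Review

**Alignment-based updates.** The closest work is Joo et al. (2026), from which we take the algorithm, the effective smoothness and the first inequality of Lemma 3. Cautious optimizers (Liang et al., 2024) drop coordinates whose signs disagree. Chang and Yuan (2025) prove convergence for a reweighted Adam and give a counterexample for Cautious Adam. Cao et al. (2024) obtain a noise-floor lower bound for Grams from skewed noise. AlSuwaidi et al. (2026) prove a stationarity bound for alignment-gated momentum. These last four papers study update rules different from Magma.

**Biased gradients.** Ajalloeian and Stich (2020) bound the floor of SGD by the squared bias, and they exhibit divergence on a Huber loss. Proposition 4(i) follows their argument, and we borrow their test function. Their lower bounds may choose the bias freely, whereas ours must generate it from unbiased noise through the algorithm. Rare large gradients serve this purpose for Adam in Reddi et al. (2018). Transport along a periodic potential by state-dependent noise goes back to Büttiker (1987).

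**Momentum and adaptive stepsizes.** The decomposition behind Lemma 5(1) is standard; see Cutkosky and Mehta (2020). The proof of Theorem 9(i) uses the predictable surrogate stepsize of Ward et al. (2019) and Défossez et al. (2022).

## 7 Conclusion

Magma on SGD has a positive worst-case floor for every fixed choice of hyperparameters, and this floor is of order $\Phi\sigma^2$. Score averaging and a mild temperature make it small at the defaults. Its order does not depend on the masking probability. Raising the momentum removes the floor for SGD but not for RMSProp.

## A Proofs of Claims

We write $G=G_T$ and omit block indices. The map $\mathsf N(x)=\langle\|x\|^2\rangle^{1/2}$ is a norm. It does not increase when a zero-extended sequence is delayed, and $\mathsf N(g)\le\sqrt V$. We often use that $x\le y\sqrt x+z$ implies $x\le y^2+2z$.

Put
$$\psi_t=\tilde s_t-\tfrac12=\tfrac12\tanh\frac{\operatorname{cossim}(\mu_t,g_t)}{2\tau}.$$
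Then $|\psi_t|\le\kappa/2$ and $\psi_t\,g_t^\top\mu_t\ge0$. By concavity, $\tanh\frac{x}{2\tau}\ge\kappa x$ for $x\in[0,1]$.

### A.1 Proof of Lemma 3

Assumption 1(a) with $u=-h_t/L$ gives $\|h_t\|^2\le2L(l(\theta_t)-l_*)$. Applying it to the update and averaging over the masks gives
$$\mathbb E_tl(\theta_{t+1})\le l(\theta_t)-\eta\sum_b\mathbb E_t[s_tg_t^\top h_t]+\frac{\eta^2}2\sum_b\tilde L_t(\|h_t\|^2+\sigma_b^2).$$
By induction, all second moments are finite. Telescoping and $\tilde L\le L/p$ prove the first claim.

Under Assumption 1(b),
$$\frac{\|h_0\|^2}T\le2\omega D,\qquad \frac1T\sum_{t=1}^{T-1}\mathbb E\|h_t-h_{t-1}\|^2\le\frac{\eta^2L^2V}{p}\le\omega^2V .$$
Hence $WV\le2\omega DV+\omega^2V^2\le R^2$.

Let $z_t=s_+-s_t\in[0,1]$. Then $\lambda(\tilde s_t-s_t)=(1-\lambda)(z_{t-1}-z_t)$, and summation by parts gives
$$\sum_{t<T}(z_{t-1}-z_t)\|h_t\|^2=\sum_{t<T}z_{t-1}\big(\|h_t\|^2-\|h_{t-1}\|^2\big)-z_{T-1}\|h_{T-1}\|^2 .$$
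Drop the last term and apply Cauchy–Schwarz. This yields $K-\langle s\|h\|^2\rangle\le2\sqrt{WG}/\lambda\le2R/\lambda$. ∎

### A.2 Proof of Proposition 4

Since $s_{t-1}$ is $\mathcal F_t$-measurable, every constant $k$ satisfies
$$\langle s\,g^\top h\rangle=\langle s\|h\|^2\rangle+\lambda\langle(\tilde s-k)\,\xi^\top h\rangle. \tag{4}$$
By Cauchy–Schwarz, the last term is at least $-\lambda\nu\langle(\tilde s-k)^2\|h\|^2\rangle^{1/2}$.

**(i)** Take $k=1/2$. Lemma 3 gives
$$s_-G-\tfrac\delta2\nu\sqrt G\le D+\tfrac{s_-}2G+\tfrac\eta2\bar\sigma^2_{\tilde L}.$$
Thus $G\le(\delta\nu/s_-)\sqrt G+(2D+\eta\bar\sigma_{\tilde L}^2)/s_-$, which implies the claim.

**(ii)** Assume $G>0$ and take $k=K/G\ge s_-$. As in Bhatia and Davis (2000), we average $(\tilde s-s_-)(s_+-\tilde s)\ge0$, here with weights $\|h\|^2$. Since $s_-+s_+=1$, this gives
$$\langle(\tilde s-k)^2\|h\|^2\rangle\le(k-k^2-s_-s_+)G .$$
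By (4) and Lemma 3,
$$K\le\lambda\nu\sqrt{(k-k^2-s_-s_+)G}+3R/\lambda. \tag{5}$$
Now $k-s_-s_+\le k^2/(4s_-s_+)$ and $4s_-s_+=1-\kappa^2$. Therefore
$$k-k^2-s_-s_+\le\frac{k^2\kappa^2}{1-\kappa^2}=k^2\sinh^2\tfrac1{2\tau}.$$
Dividing (5) by $k$ gives $G\le\lambda\nu\sinh(\frac1{2\tau})\sqrt G+3R/(\lambda s_-)$, and the inequality follows. For the floor, move the term $\omega G$ of $R$ to the left side and take limits.

**(iii)** We use an *escape argument*, which is needed again in A.7. Let $f$ be the Huber function with $f'(x)=H\max\{-1,\min\{x,1\}\}$, and let $x_0=2$. Suppose that $x_{t+1}=x_t-\eta X_t$ until $x_t$ first drops below $1$. Suppose also that $(X_t)$ does not depend on $\eta$ and that its time average converges almost surely to some $\Gamma<0$. Then $\sup_n\sum_{t<n}X_t$ is almost surely finite. So, with probability tending to one as $\eta\to0$, we have $x_t\ge1$ for all $t$ and $x_t\to\infty$.

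Take $l=f$. Let $\xi=-\nu\sqrt{s_+/s_-}$ with probability $s_-$, and $\xi=\nu\sqrt{s_-/s_+}$ otherwise. This law is centered with variance $\nu^2$. Since $H<\nu\kappa/(2\sqrt{s_-s_+})\le\nu\sqrt{s_+/s_-}$, the gradient $H+\xi$ has the sign of $\xi$.

Gradients are bounded, so a sufficiently negative $\mu_{-1}$ keeps $\mu_t<0$ for all $t<T$. While $\theta_t\ge1$, the score $\tilde s_t$ is then $s_+$ if $\xi_t<0$ and $s_-$ otherwise. Define $X_t=s_tm_t(H+\xi_t)/p$ for all $t$ using these scores. By the ergodic theorem, its time average tends to
$$\Gamma=H\,\mathbb E\tilde s+\lambda\mathbb E[\tilde s\xi]=2s_-s_+\big(H-\lambda\nu\sinh\tfrac1{2\tau}\big)<0 .$$
The escape event does not depend on $T$, and on it $h_t=H$ for all $t<T$. ∎

### A.3 Proof of Lemma 5

**(1)** Unrolling the momentum recursion gives
$$\mu_t-h_t=\epsilon\sum_{i=0}^t\beta^{t-i}\xi_i-\beta^{t+1}h_0-\sum_{i=1}^t\beta^{t-i+1}(h_i-h_{i-1}).$$
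By martingale orthogonality, the first term has $\mathsf N$-norm at most $\sigma\sqrt\epsilon$. By the estimates in A.1, the second and third have norms at most $\sqrt{2\omega D/\epsilon}$ and $\omega\sqrt V/\epsilon$. Multiply by $\sqrt V$ and use $\sqrt{2\omega DV/\epsilon}\le D+\omega V/(2\epsilon)$.

**(2)** Let $A_t=\mathbf 1\{\mu_t^\top g_t>0\}$, so that $A_t\le2\tilde s_t$. From $\|\mu_t\|^2=\beta\mu_t^\top\mu_{t-1}+\epsilon\mu_t^\top g_t$ we obtain $\|\mu_t\|\le\beta\|\mu_{t-1}\|+\epsilon A_t\|g_t\|$. Hence
$$\|\mu_t\|\le\epsilon\sum_{j\ge0}\beta^jA_{t-j}\|g_{t-j}\| .$$
Since $\mathsf N(h_t-h_{t-n})\le n\sqrt W$,
$$\langle\|h_t\|A_{t-n}\|g_{t-n}\|\rangle\le(\sqrt{2K}+n\sqrt W)\sqrt V\le\sqrt{2KV}+nR .$$
Take $n=i+j$, sum with weights $\epsilon\beta^j$, and use $\epsilon\sum_j\beta^j(j+1)=1/\epsilon$.

**(3)** Since $\langle h_{t-j}^\top\xi_{t-j}\rangle=0$,
$$\langle h_t^\top g_{t-j}\rangle=G+\langle(h_t-h_{t-j})^\top(\xi_{t-j}-h_t)\rangle\ge G-j\sqrt W(\sigma+\sqrt G)\ge G-2jR .$$
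Summing with weights $\epsilon\beta^j$ gives $\langle h^\top\mu\rangle\ge G-2R/\epsilon$. Now apply part 2 with $i=0$. ∎

### A.4 Proof of Theorem 6

Put $\mathcal R=R/(\lambda^2\epsilon)$. We prove three bounds and then combine them.

**Step 1: a bound of order $\delta\sqrt\epsilon/a$.** We have $\psi\,g^\top h\ge\psi\,g^\top(h-\mu)\ge-\frac\kappa2\|g\|\|\mu-h\|$. Therefore
$$R\ge\langle s\,g^\top h\rangle\ge aG-\tfrac\delta2\sqrt V\,\mathsf N(\mu-h).$$
Divide by $a$, and use Lemma 5(1), $\delta\le\lambda\le2a$ and $\sigma\sqrt V\le\sigma^2+G/2$. This gives
$$G\le\frac{\delta\sqrt\epsilon}{2a}\sigma^2+\frac G2+\frac{2R}\lambda+D+\frac{3\omega V}{2\epsilon}.$$
Hence
$$G\le\frac{\delta\sqrt\epsilon}a\sigma^2+\frac{6D}\lambda+\frac{7\omega V}{\lambda\epsilon}\le\frac{\delta\sqrt\epsilon}a\sigma^2+7\mathcal R. \tag{6}$$
Since $7\omega/(\lambda\epsilon)\le1/2$, the first inequality implies (3). The second implies $V\le3\sigma^2+7\mathcal R$.

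**Step 2: a bound of order $\delta^2/a$.** We claim that
$$G\le9\delta^2\sigma^2/a+24\mathcal R. \tag{7}$$
If $s_-\ge\lambda/4$, then $a\le3s_-$ and $\lambda^2\sinh^2\frac1{2\tau}=\delta^2/(4s_-s_+)\le3\delta^2/(2a)$. So (7) follows from Proposition 4(ii).

If $s_-<\lambda/4$, then $\kappa>1/2$ and $a<3\lambda/4$, so $\lambda<3\delta^2/a$. By (5), $K\le\lambda\sigma\sqrt K+3R/\lambda$, and hence $K\le\lambda^2\sigma^2+6R/\lambda$. Lemma 5(3) now gives
$$G\le K/\lambda+\lambda V/2+3\mathcal R\le\tfrac32\lambda\sigma^2+\tfrac12G+9\mathcal R .$$
This implies (7).

**Step 3: small momentum.** Let $\beta\le1/2$. We first show that
$$(s_+-\tilde s_t)\|g_t\|\le\kappa\beta\|\mu_{t-1}\|/\epsilon. \tag{8}$$
Assume $g_t\ne0$ and put $x=\beta\|\mu_{t-1}\|/(\epsilon\|g_t\|)$. If $x\ge1$, use $s_+-\tilde s_t\le\kappa$. If $x<1$, the cosine is at least $(1-x)/(1+x)>0$, so
$$s_+-\tilde s_t\le\frac\kappa2\Big(1-\frac{1-x}{1+x}\Big)\le\kappa x .$$
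This proves (8).

Let $X=(1-\lambda)\langle s_{t-1}\|h_t\|^2\rangle+\lambda s_+G$. Then $X\ge aG$, and Lemma 3 gives $K\le X+2R/\lambda$. Also,
$$\langle s\,g^\top h\rangle=X-\lambda\langle(s_+-\tilde s)g^\top h\rangle .$$
Apply (8) and Lemma 5(2), with $\gamma/\epsilon\le2\gamma\le1$:
$$X\le R+2\gamma\sqrt{2KV}+R/\epsilon\le R+\tfrac12K+4\gamma^2V+R/\epsilon .$$
Thus $X\le8\gamma^2V+6R/(\lambda\epsilon)$. Using $\gamma^2/a\le1/2$ and the bound on $V$ from Step 1,
$$G\le24\gamma^2\sigma^2/a+40\mathcal R. \tag{9}$$

**Step 4: combining the bounds.** If $\beta\le1/2$, then $\Phi=\gamma^2/a$ and we use (9). Otherwise $\delta\le2\gamma$, and we use (6) and (7). In both cases $G\le36\Phi\sigma^2+40\mathcal R$. The stepsize condition gives
$$40\mathcal R\le\frac G2+\frac{40(D+\omega\sigma^2)}{\lambda^2\epsilon},$$
which proves (2). ∎

### A.5 Proof of Lemma 7

All probabilities are conditional on $\mathcal F_{t-N}$. We will choose $c_0\le1/80$.

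Let $J=(s_+-\tilde s_t)g_t/\kappa$. Then $J\ge\min\{g_t,0\}$ always, and $J=\max\{g_t,0\}$ when $\mu_t<0$. Moreover,
$$\mathbb E_t[-s_tg_t]=-\big((1-\lambda)s_{t-1}+\lambda s_+\big)h_t+\delta\,\mathbb E_tJ\ge\delta\,\mathbb E_tJ-c_0\gamma/2 .$$
It therefore suffices to prove $\mathbb EJ\ge c_0\beta$.

Since $\max\{\beta,\sqrt\epsilon\}\ge1/2$, we have $h_\uparrow\le c_0\beta\sqrt\epsilon$. Hence
$$\mu_t\le\beta^{N+1}M+c_0\beta\sqrt\epsilon+\epsilon\sum_{j=0}^N\beta^j\xi_{t-j}. \tag{10}$$

**Case $\beta\le1/4$.** Let $P_\beta$ be uniform on $\{-1,\ \beta/4,\ 1-\beta/4\}$. Take $N\ge1$ with $\beta^{N+1}M\le c_0\beta$.

If $\xi_t=-1$, then (10) gives $\mu_t\le2c_0\beta-\epsilon+\beta<0$. Otherwise $g_t\ge\beta/8$. So $J\ge0$ in all cases.

With probability $1/9$, $(\xi_{t-1},\xi_t)=(-1,\beta/4)$. On this event
$$\mu_t\le\beta\big(2c_0-\tfrac34\epsilon+\beta\big)\le\beta\big(2c_0-\tfrac5{16}\big)<0,$$
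so $J\ge\beta/8$. Hence $\mathbb EJ\ge\beta/72\ge c_0\beta$.

**Case $\beta>1/4$.** Fix a small absolute constant $\rho$, and put $q=\rho^4\epsilon$. Let
$$\xi=\zeta+\sqrt\epsilon\,(\chi/q-1).$$
Here $\zeta$ equals each of $\pm1$ with probability $\rho$ and is $0$ otherwise, and $\chi\sim\mathrm{Bernoulli}(q)$ is independent of $\zeta$. This law is centered, with variance at most $1+\rho^{-4}$.

Put $r=\sqrt\epsilon/40$ and take $N$ with $\beta^{N+1}(M+1)\le r/2$. By (10), $\mu_t\le r-\sqrt\epsilon+Y+Z$, where
$$Y=\epsilon\sum_{j=0}^N\beta^j\zeta_{t-j},\qquad Z=\frac{\epsilon^{3/2}}q\sum_{j=0}^N\beta^j\chi_{t-j}.$$
Let $E=\{Y\le\epsilon+2r,\ Z\le r\}$. Since $1-\sqrt\epsilon>1/8$, on $E$ we have
$$\mu_t\le4r-\sqrt\epsilon(1-\sqrt\epsilon)<0 .$$

We bound the tail of $Y$ by the stopping argument of Hoffmann-Jørgensen (1974). Its summands are independent, centered and at most $\epsilon$, and $\operatorname{Var}Y\le2\rho\epsilon$. If $Y>\epsilon+2r$, then some partial sum exceeds $r$, and the summands after the first such time add up to more than $r$. Kolmogorov's inequality, independence and Chebyshev's inequality give
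$$\mathbb P(Y>\epsilon+2r)\le(2\rho\epsilon/r^2)^2=(3200\rho)^2 .$$

For $Z$, subadditivity of the square root gives
$$\mathbb E\sqrt Z\le\frac{\epsilon^{3/4}\sqrt q}{1-\sqrt\beta}\le2\rho^2\epsilon^{1/4}.$$
By Markov's inequality, $\mathbb P(Z>r)\le13\rho^2$. So $\pi:=\mathbb P(E^c)\le(3200^2+13)\rho^2$.

Finally, $g_t\ge-3$ always, and $g_t\ge1-\sqrt\epsilon-c_0\ge1/10$ when $\zeta_t=1$. For $\rho$ small enough,
$$\mathbb EJ\ge(\rho-\pi)/10-3\pi\ge\rho/20 .$$
Take $c_0=\min\{\rho/20,1/80\}$ and $C_0=1+\rho^{-4}$. ∎

### A.6 Proof of Theorem 8

**Reduction to one coordinate.** Replace a scalar instance $(l,g)$ by $(c_1c_2\,l(\cdot/c_2),\ c_1g(\cdot/c_2))$. Then $\theta_t/c_2$ follows the original dynamics with stepsize $\eta c_1/c_2$. Variances and squared gradients scale by $c_1^2$, and the Lipschitz constant scales by $c_1/c_2$.

We may place an independent rescaled copy on the first coordinate of each block, with zero gradient and noise in the other coordinates. So it suffices to build scalar instances whose gradient is Lipschitz and whose variance is bounded by an absolute constant.

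**An averaging identity.** In both instances below, $|g_t|,|\mu_t|\le M$ for some $M$ and all small $\eta$. Each step then has length at most $\eta M/p$. Fix a large even $N$, independent of $\eta$, and put
$$U_t=\mathbb E[-s_tg_t\mid\mathcal F_{t-N}] .$$
Let $w$ be bounded and Lipschitz, with a bounded primitive $\Psi$. By Taylor's theorem and $|\theta_t-\theta_{t-N}|=O(\eta)$,
$$\mathbb E\Psi(\theta_{t+1})-\mathbb E\Psi(\theta_t)=\eta\,\mathbb E[w(\theta_{t-N})U_t]+O(\eta^2)$$
uniformly in $t\ge N$. Telescoping gives
$$\frac1T\sum_{t=N}^{T+N-1}\mathbb E[w(\theta_{t-N})U_t]=O(\eta)+O\Big(\frac1{\eta T}\Big). \tag{11}$$

**Part (ii).** Take $l=\theta^2/2$ with noise $P_\beta$. For $\eta\le p$, the iterate $\theta_{t+1}$ is a convex combination of $\theta_t$ and $-\xi_t$, so the trajectory is bounded.

Choose $w\ge0$ equal to $1$ on $[-h_\uparrow/2,h_\uparrow/2]$ and compactly supported in $(-h_\uparrow,h_\uparrow)$. For small $\eta$, Lemma 7 gives $U_t\ge c_0\gamma/2$ whenever $w(\theta_{t-N})>0$. By (11), the expected fraction of time with $|\theta_t|\le h_\uparrow/2$ vanishes in the iterated limit. The limit inferior of $G_T$ is thus at least $h_\uparrow^2/4$.

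**Part (i): the instance.** Put $H=\frac{c_0}2\sqrt\Phi$. From $\min\{\gamma^2,\epsilon\}\le\Phi\le\gamma^2/a\le4a\beta^2$ we get
$$h_\uparrow\le H\le c_0\beta,\qquad H^2\le a .$$
Let $P=7+7H/h_\uparrow\le14H/h_\uparrow$. Define $l'$ to be continuous and $P$-periodic, equal to $-H$ on $[0,6]$, equal to $h_\uparrow$ on $[7,P-1]$, and linear on the two remaining unit intervals. Its integral over a period is
$$-6H+(h_\uparrow-H)+(P-8)h_\uparrow=0,$$
so $l$ is bounded. From now on, positions are read modulo $P$.

Outside $[1,5]$, the noise has law $P_\beta$. For the interval $[1,5]$, choose $n$ with $(1-a)^n\le a$, put $\iota=\epsilon\beta^nH/2$, and let
$$g=\begin{cases}\iota&\text{with probability }1-a,\\ -(H+(1-a)\iota)/a&\text{with probability }a.\end{cases}$$
This has mean $-H$ and second moment at most $H^2+4H^2/a\le5$.

**Part (i): the velocity.** Let $\eta NM/p<1/2$. If $\theta_{t-N}\notin(\frac12,\frac{11}2)$, then Lemma 7 gives $U_t\ge c_0\gamma/2$.

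Suppose instead that $\theta_{t-N}\in[2,4]$, and condition on $\mathcal F_{t-N}$. The iterates stay in $[1,5]$ up to time $t$. We may assume $N\ge2n$, $\beta^{N/2}M<\iota$ and $(1-\lambda)^{N/2}\le a$.

Let $t-N/2\le i\le t$. With probability at least $1-2a$, we have $g_i=\iota$ and one of $g_{i-1},\dots,g_{i-n}$ is negative. On that event,
$$\mu_i\le\beta^{N/2}M+\iota-\epsilon\beta^nH<0,$$
so $\tilde s_i=s_-$. Hence $\mathbb E\tilde s_i\le s_-+2a\le3a$, and so $\mathbb Es_{t-1}\le4a$. It follows that
$$U_t\le H\,\mathbb Es_{t-1}+\lambda\,\mathbb E\max\{-g_t,0\}\le4aH+2\lambda H\le8aH .$$

**Part (i): the occupation time.** Let $w$ be the continuous, periodic, piecewise linear function that

- equals $1$ on $[6,P]$,
- falls to $0$ on $[0,\frac12]$ and rises to $1$ on $[\frac{11}2,6]$,
- is a negative tent of depth $P-\frac{11}2$ on $[2,4]$,
- vanishes elsewhere.

It has mean zero, so its primitive is bounded. Let $f$ be the expected fraction of times $t<T$ with $\theta_t\in[0,6]$. By (11) and the two velocity bounds,
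$$\tfrac12c_0\gamma(1-f)\le8aHP\,f+O(\eta)+O(1/(\eta T)).$$
Here $8aHP\le112\,aH^2/h_\uparrow=56\,c_0\gamma$. Thus $f\ge1/113$ in the iterated limit. Since $G_T\ge H^2f$, the limit inferior of $G_T$ is at least $c_0^2\Phi/452$. ∎

### A.7 Proof of Theorem 9

**(i)** Put $\epsilon_2=1-\beta_2$. In this proof $\langle\cdot\rangle$ sums over coordinates, and $o(1)$ denotes terms that vanish as $T\to\infty$ and then $\eta\to0$.

Since $|u_t|\le\epsilon_2^{-1/2}$ in each coordinate, Assumption 1 gives $\langle s\,hu\rangle\le o(1)$ and $\|h_t-h_{t-1}\|=O(\eta)$ for $t\ge1$. In particular, $\mathbb Ev_t$ grows at most polynomially in $t$. Also,
$$\epsilon_2u_t^2=1-\frac{\beta_2v_{t-1}}{v_t}\le\log\frac{v_t}{\beta_2v_{t-1}} .$$
Telescope, apply Jensen's inequality, and use $\log(1/\beta_2)/\epsilon_2\le2\log2<2$. For large $T$, each coordinate then satisfies
$$\frac1T\sum_{t<T}\mathbb Eu_t^2\le2. \tag{12}$$

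Define the $\mathcal F_t$-measurable surrogate $w_t=\beta_2v_{t-1}+\epsilon_2(h_t^2+\varsigma^2)$, and let $r_t=\sqrt{\xi_t^2+\varsigma^2}$. The triangle inequality in $\mathbb R^3$ gives $|\sqrt{w_t}-\sqrt{v_t}|\le\sqrt{\epsilon_2}\,r_t$. Put
$$Q=\langle h^2/\sqrt w\rangle,\qquad Y=\langle|hu|\rangle,\qquad Z=\langle|h|\rangle .$$

*The descent term.* By Cauchy–Schwarz, AM–GM and $\sqrt w\ge\sqrt{\epsilon_2}\,\varsigma$,
$$\Big|\mathbb E_t[hu]-\frac{h^2}{\sqrt w}\Big|\le\frac{\sqrt{\epsilon_2}\,|h|}{\sqrt w}\,\mathbb E_t[r|u|]\le\frac{h^2}{4\sqrt w}+2\sqrt{\epsilon_2}\,\varsigma\,\mathbb E_tu^2 .$$
The quantity $s_t-\lambda\psi_t$ is $\mathcal F_t$-measurable and lies in $[a,1]$. Together with (12), this gives
$$\tfrac34aQ\le\tfrac\delta2Y+4\sqrt{\epsilon_2}\,\Sigma+o(1). \tag{13}$$

*Bounding $Q$.* Since $\sqrt{\epsilon_2}|u|\le1$,
$$\sqrt w\,u^2\le(|g|+r)|u|\le|hu|+(|\xi|+r)|u| .$$
By (12), $\langle\sqrt w\,u^2\rangle\le Y+4\Sigma$. Cauchy–Schwarz gives $Y^2\le Q(Y+4\Sigma)$, so $Y\le Q+2\sqrt{Q\Sigma}$.

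For $\tau\ge1$ we have $s_->1/4$ and $\delta<1/2$. Hence $\frac34a-\frac\delta2=\frac34s_--\frac\delta8>\frac18$. Then (13) yields $Q\le8\delta\sqrt{Q\Sigma}+32\sqrt{\epsilon_2}\Sigma+o(1)$, and therefore
$$Q\le64(\delta^2+\sqrt{\epsilon_2})\Sigma+o(1).$$

*Bounding $Z$.* Minkowski's inequality gives
$$\sqrt{w_t}\le\Big(\epsilon_2\sum_{j=0}^{t}\beta_2^{t-j}h_j^2\Big)^{1/2}+\Big(\beta_2^{t+1}v_{-1}+\epsilon_2\sum_{j=0}^{t-1}\beta_2^{t-j}\xi_j^2+\epsilon_2\varsigma^2\Big)^{1/2}.$$
The first term is at most $|h_t|+O(\eta)$. The second has mean at most $\varsigma+(\beta_2^{t+1}v_{-1})^{1/2}$. Thus
$$Z^2\le Q\langle\sqrt w\rangle\le Q\,(Z+\Sigma+o(1)),$$
and
$$Z\le Q+\sqrt{Q(\Sigma+o(1))}\le72(\delta+\epsilon_2^{1/4})\Sigma+o(1).$$

**(ii)** Let $n=(1,-2)$, $z=(3,1)$ and $H=\delta/100$. Take $l(\theta)=f(n^\top\theta)$, with $f$ from A.2 and $n^\top\theta_0=2$. Let $\xi=\pm z$ with equal probabilities. Then $\Sigma=4$. While $n^\top\theta_t\ge1$, we have $g_t=Hn+\xi_t$ and $\|h_t\|_1=3H=\frac3{400}\delta\Sigma$.

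Drive $\mu_t,v_t,s_t$ by this i.i.d. gradient sequence, and put $X_t=s_tm_t\,n^\top u_t/p$. Extending the sequence to negative times gives stationary ergodic versions of these processes. The stationary momentum lies on the line $Hn+\mathbb Rz$, which avoids the origin. The stationary second moment is bounded away from zero. Hence $X_t$ differs from its stationary version by a quantity tending to zero. Its time average therefore converges almost surely to the stationary mean $\Gamma(\beta,\beta_2)$.

As $\beta,\beta_2\to1$, the stationary $\mu_t$ and $v_t$ converge in probability to $Hn$ and $(9+H^2,\,1+4H^2)$. Put
$$\Lambda=\operatorname{diag}(9+H^2,\,1+4H^2)^{-1/2},\qquad \hat s_\pm=\operatorname{sigmoid}\big(\operatorname{cossim}(n,Hn\pm z)/\tau\big).$$
Bounded convergence gives
$$\Gamma(\beta,\beta_2)\longrightarrow\frac{\hat s_++\hat s_-}2\,H\,n^\top\Lambda n+\lambda\,\frac{\hat s_+-\hat s_-}2\,n^\top\Lambda z .$$

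We have $n^\top(Hn\pm z)=5H\pm1$ and $\|n\|\|Hn\pm z\|\le8$. So the two cosines are at least $1/10$ and at most $-1/10$, respectively, and $\hat s_+-\hat s_-\ge\kappa/10$. Also $n^\top\Lambda n\le13/3$ and $n^\top\Lambda z\le-0.99$. The limit is therefore at most
$$\Big(\frac{13}{300}-\frac{0.99}{20}\Big)\delta<0 .$$
Hence $\Gamma(\beta,\beta_2)<0$ for all $\beta,\beta_2$ close enough to one. The escape argument of A.2, applied to $x_t=n^\top\theta_t$, completes the proof. ∎
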